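# The optimal number of queries for discovering convex regions by adaptive mesh refinement in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-dimensional parameter space can be searched by running an experiment at every node of a triangular mesh and refining the elements that a scoring function ranks highest. Phillips showed that a heuristic of this kind eventually samples every region. Here we determine how soon any scoring function can find the convex regions. We assume a fixed initial mesh, regular refinement with longest-edge bisection, and no ties for the longest edge, which is the generic case. With batches of bounded size, the original scoring function can need order $a^{-2}$ queries to find a convex region of area $a$. We show that every refinement strategy, even a randomized one, needs order $a^{-1}\log(1/a)$ queries in the worst case. We also construct a single scoring function that attains this order for all small $a$. More generally, for nondecreasing $g\ge1$, a search can find every convex region of area $a$ and elongation $R$ in $O(g(R)/a)$ queries if and only if $\sum_j 1/g(2^j)$ converges. These results settle the Danzer–Rogers problem for the nodes of such meshes, though not for unrestricted point sets.

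*Keywords:* adaptive mesh refinement, query complexity, longest-edge bisection, Danzer–Rogers problem

## 1. Introduction

An ordered state of a self-organizing system may occupy only a small part of a parameter space. For example, Phillips and Voth [2] found an overlooked phase between the hexagonal and square phases of the Lennard-Jones-Gauss system. When experiments are expensive, it matters how many are needed before such a region can no longer be missed.

Phillips [1] proposed placing the experiments, or queries, at the nodes of an adaptively refined mesh. A scoring function chooses the elements to refine. The analysis in [1] shows that the nodes become dense, but gives no rate. Since the scoring function can be redesigned freely, it is natural to ask for the best rate that any design can achieve. Area alone cannot determine a rate, because a winding region of large area can avoid any finite set of points. We therefore consider convex regions, which include round islands and thin bands.

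Without the mesh, this is the Danzer–Rogers problem: how many points are needed to meet every convex subset of the unit square of area $a$? Whether $O(1/a)$ points suffice is a long-standing question [3]. The best published upper bound that we know of is $O(a^{-1}\log(1/a))$ [4–6]. Steering a mesh toward each point of such a set costs a second logarithmic factor.

Negative results are known for variants of the problem. Bambah and Woods [4] show that finite unions of translated lattices leave arbitrarily large convex holes. Solomon and Weiss [6] show the same for the vertices of primitive polygonal substitution tilings. Theirs is the closest earlier result, but in a substitution tiling every tile is subdivided to the same depth. Pach and Tardos [7] obtain a logarithmic lower bound by admitting certain nonconvex sets.

Here we solve the problem for adaptive meshes, in which the depth can vary arbitrarily from place to place. We use the refinement scheme of [1] with a fixed initial mesh that produces no ties for the longest edge. As in [1], every node is queried. The optimal number of queries is then of order $a^{-1}\log(1/a)$, and we also determine the full trade-off between area and elongation.

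The lower bound holds for randomized searches. Independent uniform queries find a given region after $O(1/a)$ trials on average, so the logarithm is a cost of the mesh itself. The upper bound removes the second logarithm by using the nodes that are created on the way down to a fine scale. For a thin region, the number of refinement levels that contribute useful nodes depends on how well its slope is approximated by fractions. Few slopes have few useful levels, and the regions that are missed can be repaired cheaply.

In Section 2, we describe the searches and the regions. In Section 3, we prove matching lower and upper bounds. In Section 4, we consider the original scoring function, unrestricted queries, and three-dimensional meshes. Section 5 contains concluding remarks.

## 2. A Mesh-Based Search

We begin with the assumptions. The parameter space $\Omega$ is a bounded polygon, and a query returns the label of a point. A *convex region* is a nonempty open convex set $K\subset\Omega$, with area $|K|$. Logarithms are to base 2. The positive constants $c$ and $C$ may change from line to line and, unless stated otherwise, depend only on the initial mesh. We write $X\asymp Y$ when $cY\le X\le CY$.

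### 2.1. Mesh Generation and Refinement

Fix a conforming triangulation of $\Omega$. A *regular refinement* splits a triangle into four by joining the midpoints of its edges. A *bisection* joins the midpoint of its longest edge to the opposite vertex. The initial triangles, and all triangles obtainable from them by these operations, are called *descendants*.

**We assume throughout that every descendant has a unique longest edge.** A tie imposes one of countably many nontrivial polynomial conditions on the initial nodes, so the assumption holds for almost every placement of those nodes. It also holds for meshes of right isosceles triangles.

In one *iteration*, a nonempty set of elements is marked and regularly refined. Then, while some element has a hanging node, that element is bisected [1, 8]. A conforming mesh with $N$ nodes has fewer than $2N$ elements, so fewer than $2N$ elements were refined to produce it. Each refinement adds at most three nodes.

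Stynes [9] proved that repeated bisection of a triangle produces finitely many similarity classes. Regular refinement adds no classes. Let $s$ be the number of similarity classes of descendants. Every edge of a descendant $T$ has length $\asymp\operatorname{diam}T\asymp|T|^{1/2}$. Moreover, each squared edge length is a power of 2 times a member of a fixed finite set. Hence there is a $\rho>1$ such that any two distinct edge lengths differ by a factor of at least $\rho$.

### 2.2. Scoring Function

A *search* is any rule for choosing the marked elements. It may use all labels seen so far, random choices, and batches of any size. It *finds $K$ within $N$ queries* if one of its conforming meshes has at most $N$ nodes and has a node in $K$.

A *scoring function* $\lambda(T)$ depends only on the coordinates and labels of the vertices of $T$, and the elements with the highest scores are marked. Our lower bound applies to all searches. Our upper bound is attained by a scoring function.

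### 2.3. Area and Elongation

The *elongation* of a convex region is

$$R(K)=\frac{\pi(\operatorname{diam}K)^2}{4|K|}\ge1,$$

which equals 1 for a disc. A *penalty* is a nondecreasing function $g:[1,\infty)\to[1,\infty)$ with $g(1)=1$. For $0<\varepsilon\le1$, define

$$\mathcal K(g,\varepsilon)=\{K:\ |K|\ge\varepsilon\,g(R(K))\},\qquad B(g,\varepsilon)=\frac1\varepsilon\sum_{j=0}^{\lfloor\log(1/\varepsilon)\rfloor}\frac1{g(2^j)}. \tag{1}$$

The penalty specifies how much larger a thin region must be before we insist on finding it. When $g\equiv1$, the class contains all convex regions of area at least $\varepsilon$.

## 3. Mathematical Analysis

In this section we show that $B(g,\varepsilon)$ is, up to constant factors, the number of queries needed for $\mathcal K(g,\varepsilon)$.

Each initial triangle $T_0$ is given affine coordinates in which its vertices are $(0,0)$, $(1,0)$ and $(0,1)$. These coordinates distort lengths and areas by bounded factors. We write $G_j=2^{-j}\mathbb Z^2$.

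### 3.1. Properties of the Refinement

We first show that nodes lie on a grid whose spacing is comparable to the local element size. This is not automatic, since a bisection can double a denominator while only halving the area.

**Lemma 3.1.** *Let $T$ be a descendant of $T_0$, and let $\mu=|T|/|T_0|$.*

*(i) If $\mu\ge2^s4^{-j}$, then the vertices of $T$ lie in $G_j$.*

*(ii) If $\mu\le2^{-s}4^{-j}$, then every point of $G_j$ in $T$ is a vertex of $T$.*

*Proof.* Let $\Lambda(T)$ be the lattice generated by the edge vectors of $T$. Let $\Lambda^+(T)$ be generated by $\Lambda(T)$ and half the longest edge vector. A regular refinement halves both lattices, and a child $T'$ of a bisection has $\Lambda(T')=\Lambda^+(T)$. By induction, the vertices of $T$ lie in $\Lambda(T)$.

For such a lattice $\Lambda$, take the least $i$ with $\Lambda\subset G_i$, and let $2^{\delta(\Lambda)}$ be the index of $\Lambda$ in $G_i$. Halving a lattice does not change $\delta$. Since $\Lambda^+(T)\subset\frac12\Lambda(T)$ with index 2,

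$$\delta(\Lambda^+(T))\le\delta(\Lambda(T))+1. \tag{2}$$

Suppose that $T=XYZ$ is bisected at the midpoint $M$ of $XY$, and consider the child $T'=XMZ$. The other child is symmetric. Call the step *ordinary* if $XZ$ is the longest edge of $T'$, and *exceptional* otherwise. In an ordinary step, $\Lambda^+(T')=\frac12\Lambda(T)$. Thus $\max\{\delta(\Lambda),\delta(\Lambda^+)\}$ is unchanged by regular and ordinary steps. It starts at 1, and by Eqn. 2 it rises by at most 1 in an exceptional step.

Let $\Phi(T)$ be the sum of the squares of the two shorter edges of $T$, divided by $|T|$. This similarity invariant is a form of the hyperbolic distance to the right isosceles triangle, whose behavior under bisection is studied in [10, 11]. The formula for a median gives

$$|XM|^2+|MZ|^2=\tfrac12\left(|XZ|^2+|YZ|^2\right).$$

So $\Phi$ is unchanged by regular and ordinary steps. Because there are no ties, it strictly decreases in an exceptional step. A line of descent therefore has at most $s-1$ exceptional steps, and $\delta=\delta(\Lambda(T))\le s$.

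Write $\mu=2^{-k}$. The lattice $\Lambda(T)$ has determinant $2^{-k}$, so its value of $i$ is $(k+\delta)/2$. Since its index in $G_i$ is $2^\delta$,

$$G_{(k-\delta)/2}\subset\Lambda(T)\subset G_{(k+\delta)/2}.$$

The second inclusion gives (i). The first gives (ii), because the only points of $\Lambda(T)$ in $T$ are its vertices. ∎

Next we control the removal of hanging nodes. The argument from the gap $\rho$ is used by Li and Yang [12] for pure longest-edge bisection, following the approach of [13]. We include it to cover regular refinement as well.

**Lemma 3.2.** *Every iteration terminates. For each element $U$ refined during it, there is a marked element $T$ with*

$$\operatorname{diam}U\ge c\operatorname{diam}T,\qquad\operatorname{dist}(U,T)\le C\operatorname{diam}U.$$

*Proof.* Every edge is obtained by repeatedly halving either an initial edge or a segment drawn inside a refined element. This holds on both sides of that segment. So if an edge $f$ of $U$ carries a hanging node, then $f$ itself has been halved from the other side. This happened in the current iteration, because the iteration began with a conforming mesh.

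The longest edge $e$ of $U$ either equals $f$, or meets $f$ and has $|e|\ge\rho|f|$. By induction, each halved edge $e$ is the end of a chain of touching edges that starts with an edge of a marked element $T$, and whose lengths grow by factors of at least $\rho$. Hence $|e|\ge c\operatorname{diam}T$ and $\operatorname{dist}(e,T)\le|e|/(\rho-1)$. Only finitely many descendants are this large, so the iteration terminates. ∎

### 3.2. Lower Bound

Fix an initial triangle $T_0$. For integers $i\ge l\ge1$, let $\mathcal F(i,l)$ be the family of open rectangles of height $2^{-i}$ and length $2^{-l}$ whose closures tile $[0,\frac12]^2\subset T_0$. We count these rectangles one scale at a time, as is done for sparse grids [14].

**Lemma 3.3.** *Take any collection of families $\mathcal F(i,l)$ with distinct values of $i$, all greater than $s/2$. At most $CN$ of their rectangles contain a node of a given mesh with $N$ nodes.*

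*Proof.* Suppose a rectangle of height $2^{-i}$ contains a node $p$. Then $p\notin G_i$. By Lemma 3.1(i), a current element with vertex $p$ has relative area less than $2^s4^{-i}<1$. Let $U$ be its last ancestor with relative area at least $2^s4^{-i}$. Then $U$ contains $p$, has been refined, and satisfies

$$2^s4^{-i}\le|U|/|T_0|<4\cdot2^s4^{-i}.$$

Charge the rectangle to $U$. The area of $U$ determines $i$. Also, $\operatorname{diam}U\le C2^{-i}$, so $U$ meets at most $C$ rectangles of that family. Fewer than $2N$ elements have been refined, and the claim follows. ∎

**Theorem 3.4.** *There are constants $\varepsilon_0$ and $C$ with the following property. For every penalty $g$ and every $\varepsilon\le\varepsilon_0$, there is a random $K\in\mathcal K(g,\varepsilon)$ such that, when $K$ has one label and its complement another, every search finds $K$ within $N$ queries with probability at most $CN/B(g,\varepsilon)$.*

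*Proof.* Write $B=B(g,\varepsilon)$ and $n=\lfloor\log(1/\varepsilon)\rfloor$. We construct at least $cB$ members of $\mathcal K(g,\varepsilon)$, of which at most $CN$ contain a node of any given mesh with $N$ nodes.

Choose an integer constant $j_0\ge0$ such that, for all $j\ge j_0$, a coordinate rectangle with side ratio $2^{j-j_0}$ has elongation at most $2^j$ in $\Omega$. Let $i(j)$ be the largest integer $i$ for which such a rectangle of height $2^{-i}$ has area at least $\varepsilon g(2^j)$ in $\Omega$. Then

$$4^{-i(j)}\asymp\varepsilon g(2^j)2^{-j}, \tag{3}$$

and the squared length of the rectangle is $\asymp\varepsilon g(2^j)2^j$.

Call $j$ *usable* if $j_0\le j\le n$ and $\varepsilon g(2^j)2^j\le c_0$. Here $c_0$ is a constant small enough to make the length at most $2^{-s-1}$. A usable $j$ gives a family $\mathcal F(i(j),l)$ with $i(j)>s/2$. It has $\asymp1/(\varepsilon g(2^j))$ members, all in $\mathcal K(g,\varepsilon)$.

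Among the usable $j$ that share a value $i(j)=i$, Eqn. 3 gives $1/g(2^j)\asymp\varepsilon4^i2^{-j}$. The smallest such $j$ therefore supplies a constant fraction of their total, and we keep only that one. Lemma 3.3 applies to the families that remain. Together they have at least

$$\frac c\varepsilon\sum_{j\text{ usable}}\frac1{g(2^j)}$$

members.

The indices that are not usable contribute at most $j_0+\sum_{j=0}^n\varepsilon2^j/c_0\le j_0+2/c_0=C_0$ to the sum in Eqn. 1. If $\varepsilon B\ge2C_0$, we thus have at least $cB$ rectangles. If $\varepsilon B<2C_0$, we use instead $c/\varepsilon$ disjoint discs of area $\varepsilon$, which fit in $\Omega$ when $\varepsilon_0$ is small.

Draw $K$ uniformly from the collection. Fix the random choices of the search, and run it on a space that has only the background label. The true run agrees with this run until $K$ is found. So $K$ is found within $N$ queries only if it contains a node of the last mesh of this run with at most $N$ nodes. This has probability at most $CN/B$. Averaging over the random choices completes the proof. ∎

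### 3.3. Upper Bound

We design the search on dyadic squares and then transfer it to the triangular mesh.

**Definition 3.5.** *A* quadtree *is a finite family of half-open dyadic subsquares of $[0,1)^2$ that contains every ancestor of each member. Its* corners *are the lower left corners of its squares. When it is placed in the coordinates of an initial triangle, the corners in the interior of that triangle are its* targets.

**Lemma 3.6.** *Let quadtrees with $M$ squares in total be placed on the initial triangles. As long as every marked element contains a target that is not yet a node, the search adds at most $CM$ nodes.*

*Proof.* Let $U$ be a refined element, and let $T$ be the marked element given by Lemma 3.2. Then $T$ contains a target $p$ that is not one of its vertices. Let $p$ be the corner of a square of side $2^{-j}$. Lemma 3.1(ii) gives $\operatorname{diam}T\ge c2^{-j}$. Hence $\operatorname{diam}U\ge c2^{-j}$ and $\operatorname{dist}(U,p)\le C\operatorname{diam}U$.

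This square, or one of its ancestors, has side $\asymp\operatorname{diam}U$. Charge $U$ to it. The elements charged to a square of side $2^{-i}$ have area $\asymp4^{-i}$ and lie within distance $C2^{-i}$ of it. Their areas take boundedly many values, and distinct elements of equal area in one run have disjoint interiors. So each square is charged at most $C$ times. ∎

The next theorem is the main construction. It follows the familiar pattern of sampling at random and then repairing the failures [15].

We use one fact from the geometry of numbers. The *lattice width* of a planar convex body is the least length of the range of $qy-px$ on the body, over integer pairs $(p,q)\ne(0,0)$. Hurkens [16] proved that a body with no point of $\mathbb Z^2$ in its interior has lattice width at most $1+2/\sqrt3<3$.

**Theorem 3.7.** *For $0<a\le1$ and $R\ge1$, there is a quadtree with at most $Ca^{-1}\log(2R)$ squares that has a corner in every open convex $K\subset(0,1)^2$ with $|K|\ge a$ and $R(K)\le R$. The constant $C$ is absolute.*

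*Proof.* Enlarge the square to side $m$, where $m$ is a power of 2 with $600\le am^2<2400$. In this proof, lengths and the grids $G_j$ refer to the new units.

*Step 1: test parallelograms.* Let $L=2^t$ for an integer $t\ge0$. Let $x_0\in L\mathbb Z$, $y_0\in L^{-1}\mathbb Z$, and $\sigma\in L^{-2}\mathbb Z\cap[-1,1]$. A *test parallelogram* is a set

$$P=\{x_0\le x\le x_0+L,\ \ 0\le h(x,y)\le1/L\},\qquad h=y-y_0-\sigma(x-x_0),$$

or its mirror image in the line $y=x$. It has area 1. We claim that $K$ contains one with $L\le3\sqrt R$.

Shrink $K$ about one of its points until its area is 600. Its diameter $d$ then satisfies $27<d<28\sqrt R$. Let $uv$ be a diameter of its closure. The set lies between the perpendiculars to $uv$ at $u$ and $v$, so some point $z$ of the closure is at distance at least $300/d$ from the line $uv$. The triangle $uvz$ contains a rectangle of length $d/2$ and width $150/d$.

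Let $I$ be the middle half of the long axis of this rectangle. Since $75/d<d/8$, every point at distance less than $75/d$ from $I$ lies in $K$. By symmetry, assume that the slope of $I$ is in $[-1,1]$. Its horizontal extent then exceeds $d/6$.

Choose $L$ with $d/24<L\le d/12$. The projection of $I$ contains an interval $[x_0,x_0+L]$ with $x_0\in L\mathbb Z$. Round the slope of $I$, and its height at $x_0$, to the nearest allowed values. The resulting $P$ lies within distance $2/L<75/d$ of $I$, which proves the claim.

Put $J=\lfloor\log(3\sqrt R)\rfloor$. It suffices to place a corner in every test parallelogram $P\subset(0,m)^2$ with $t\le J$. For fixed $t$, $\sigma$ and orientation, these have disjoint interiors, so there are at most $m^2$ of them. Mirror images are handled by exchanging $x$ and $y$.

*Step 2: rational approximation of the slope.* Define

$$Q=Q(\sigma,L)=\min_{(p,q)\in\mathbb Z^2\setminus\{0\}}\left(|q|+L^2|q\sigma-p|\right).$$

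The lattice width of $P$ is $Q/L$. Dirichlet's theorem gives a pair with $1\le q\le L$ and $|q\sigma-p|\le1/L$, so $1\le Q\le2L$.

For fixed $L$ and $X\ge1$, at most $9X^2$ slopes have $Q\le X$. If $X\ge L^2$, this holds because there are only $2L^2+1$ slopes. Otherwise a minimizing pair can be taken with $1\le q\le X$ and $|p|\le q$. Each pair confines $\sigma$ to within $X/(qL^2)$ of $p/q$, which allows at most $3X/q$ slopes. Summing over the pairs gives the bound. Grouping $Q$ by powers of 2, we obtain

$$\sum_\sigma Q(\sigma,L)^{-3}\le\sum_{k\ge0}9\cdot4^{k+1}8^{-k}=72. \tag{4}$$

We also claim that

$$\#(P\cap G_j)\ge4^j/4\qquad\text{whenever }2^j\ge6L/Q. \tag{5}$$

Write $P=z+E$ with $E=-E$. The body $2^j(E/2)$ has lattice width at least 3, so every translate of $E/2$ meets $G_j$. Hence $E/2$ contains a measurable fundamental domain $F$ of $G_j$, which has area $4^{-j}$. The sets $p+F$, for $p\in G_j$, tile the plane. If one of them meets $z+E/2$, then $p\in z+E=P$. Since $z+E/2$ has area $1/4$, Eqn. 5 follows.

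*Step 3: a random quadtree.* Let $\Pi$ be a Poisson process in the plane with intensity $\nu=6\cdot1024$. Keep all dyadic squares of $[0,m)^2$ with side at least 1. For $1\le j\le J$, keep a dyadic subsquare of side $2^{-j}$ if its concentric threefold enlargement meets $\Pi$. The enlargement of a square lies inside that of its parent, so this is a quadtree. Its expected size is at most $(4/3+9\nu J)m^2$.

Call $P$ *missed* if it contains no corner of this quadtree. Consider the integers $j$ with

$$6L/Q\le2^j\le L/8.$$

There are at least $\log Q-6$ of them, and all lie between 1 and $J$. For each such $j$ and each $p\in P\cap G_j$, set

$$W_{j,p}=p+2^{-j}\left([0,\tfrac1{16})\times[\tfrac12,\tfrac9{16})\right).$$

This set lies in the dyadic square of side $2^{-j}$ with corner $p$. If it meets $\Pi$, then $P$ is not missed.

The sets $W_{j,p}$ are pairwise disjoint. For equal $j$, they lie in different dyadic squares. For different $j$, use $0\le h(p)\le2^{-j}/8$ and $|\sigma|\le1$ to see that

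$$\tfrac7{16}2^{-j}\le h\le\tfrac{12}{16}2^{-j}\quad\text{on }W_{j,p}.$$

These ranges do not overlap. By Eqn. 5, each level contributes area at least $1/1024$. Therefore

$$\Pr(P\text{ is missed})\le e^{-6(\log Q-6)}\le CQ^{-6}. \tag{6}$$

*Step 4: repair.* Let $r=\operatorname{dist}(P,\Pi)$. Every vertical section of $P$ over a multiple of $1/L$ contains a point of $G_t$. So some $p\in P\cap G_t$ is within $r+2/L$ of a point of $\Pi$ in the maximum norm. If $P$ is missed, add the square of side $2^{-t}$ with corner $p$, together with its ancestors.

Every ancestor with side greater than $r+2/L$ is already present. The repair thus adds at most $Y=1+\log(2+rL)$ squares. The points within vertical distance $u/L$ of $P$ cover an area of at least $2u$, so $\Pr(rL>u)\le e^{-2\nu u}$. Hence $\mathbb E\,Y^2\le C$. By Eqn. 6 and the Cauchy–Schwarz inequality,

$$\mathbb E\left[Y\,\mathbf 1_{P\text{ is missed}}\right]\le CQ^{-3}.$$

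Sum over the at most $m^2$ positions, over the slopes using Eqn. 4, over the two orientations, and over $0\le t\le J$. The expected size of the repaired quadtree is at most $Cm^2(J+1)\le Ca^{-1}\log(2R)$. Every outcome has a corner in every test parallelogram under consideration, and some outcome has size at most the mean. ∎

We now combine these quadtrees into one scoring function that does not depend on $\varepsilon$.

**Theorem 3.8.** *For every penalty $g$, there is a scoring function, depending only on coordinates, with the following property. If one element of highest score is marked in each iteration, then for every $0<\varepsilon\le1$, all members of $\mathcal K(g,\varepsilon)$ are found within $CB(g,\varepsilon)$ queries.*

*Proof.* First fix $\varepsilon$, and let $n=\lfloor\log(1/\varepsilon)\rfloor$. For $k\ge0$, let $n_k\ge1$ be the number of $j\in\{0,\dots,n\}$ with $g(2^j)<2^{k+1}$.

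Suppose $K\in\mathcal K(g,\varepsilon)$ and $2^k\le g(R(K))<2^{k+1}$. Then $|K|\ge2^k\varepsilon$ and $R(K)\le C2^{n_k}$. The second bound follows from the monotonicity of $g$ if $n_k\le n$, and from $R(K)\le C/\varepsilon$ if $n_k=n+1$.

The interior of some initial triangle contains a constant fraction of the area of $K$. In the coordinates of that triangle, this part of $K$ is open and convex, with area at least $c2^k\varepsilon$ and elongation at most $C2^{n_k}$.

Apply Theorem 3.7 with these parameters on every initial triangle, for every $k$ with $2^k\varepsilon\le|\Omega|$. Every member of $\mathcal K(g,\varepsilon)$ then contains a target. The total number of squares is at most

$$\frac C\varepsilon\sum_{k\ge0}\frac{n_k}{2^k}=\frac C\varepsilon\sum_{j=0}^n\ \sum_{k:\,2^{k+1}>g(2^j)}2^{-k}\le4C\,B(g,\varepsilon).$$

Call the targets constructed for $\varepsilon=2^{-i}$ the targets of *stage* $i$, for $i\ge0$. Set $\lambda(T)=2^{-i}$, where $i$ is the first stage with a target that lies in $T$ but is not a vertex of $T$. Set $\lambda(T)=0$ if there is no such stage.

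While some target of stage at most $i$ is not a node, every element of highest score contains such a target. By Lemma 3.6, all these targets become nodes after at most

$$C\sum_{i'=0}^iB(g,2^{-i'})\le2C\,B(g,2^{-i})$$

queries. For general $\varepsilon$, take $i=\lceil\log(1/\varepsilon)\rceil$. Then $\mathcal K(g,\varepsilon)\subset\mathcal K(g,2^{-i})$ and $B(g,2^{-i})\le4B(g,\varepsilon)$. ∎

**Corollary 3.9.** *As $a\to0$, the optimal worst-case number of queries for finding a convex region of area at least $a$ is $\asymp a^{-1}\log(1/a)$. This holds both for deterministic searches and for randomized searches that find each such region with probability at least $1/2$.*

*Proof.* Take $g\equiv1$ in Theorems 3.4 and 3.8. ∎

**Corollary 3.10.** *Let $g:[1,\infty)\to[1,\infty)$ be nondecreasing. There are a search and a constant $C_1$ such that every convex region $K$ is found within $C_1g(R(K))/|K|$ queries if and only if*

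$$\sum_{j\ge0}\frac1{g(2^j)}<\infty.$$

*The criterion is the same if each region need only be found with probability $1/2$.*

*Proof.* Dividing by $g(1)$, we may assume that $g$ is a penalty. If the series converges, apply Theorem 3.8 with $\varepsilon=\min\{1,|K|/g(R(K))\}$. Conversely, such a search finds each member of $\mathcal K(g,\varepsilon)$ within $C_1/\varepsilon$ queries. Theorem 3.4 then gives $\varepsilon B(g,\varepsilon)\le2CC_1$ for all small $\varepsilon$. ∎

## 4. Examples

### 4.1. The Original Scoring Function

The scoring function of [1, Eqn. 2] is the sum of an area term with weight $w_A>0$ and three terms determined by labels.

**Proposition 4.1.** *Suppose each iteration marks between 1 and $b$ of the elements ranked highest by this function. For any weights with $w_A>0$ and all small $a$, some convex region of area $a$ in a uniform background is not found within $c_ba^{-2}$ queries. Here $c_b>0$ depends only on $b$ and the initial mesh.*

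*Proof.* Until the region is found, all labels agree, so the elements are ranked by area. Only finitely many descendants have area above $|\Omega|/(2b)$, and each iteration refines a largest element. After boundedly many iterations, none remains. By Lemma 3.2, areas stay bounded below during those iterations.

From then on, an element $T$ marked in a mesh with $N$ nodes satisfies $|\Omega|\le|\Omega|/2+2N|T|$, so $|T|\ge|\Omega|/(4N)$. By Lemma 3.2, every element of a mesh with $N$ nodes therefore has area at least $c_b/N$.

After decreasing $c_b$, Lemma 3.1(i) shows that all nodes in $T_0$ lie in $G_i$ while $N\le c_b4^i$. They miss the rectangle $(0,\frac12)\times(0,2^{-i})$. Choose the largest $i$ for which its area in $\Omega$ is at least $a$, and shrink it to area $a$. Since $2^{-i}\asymp a$, the claim follows. ∎

### 4.2. Sensitivity to the Penalty

Table 1 evaluates Eqn. 1 for $g(R)=(\log2R)^\beta$, with $\beta$ fixed and $\varepsilon\to0$.

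*Table 1: Order of the optimal number of queries on a mesh.*

| Exponent | Queries |
|---|---|
| $0\le\beta<1$ | $\varepsilon^{-1}(\log(1/\varepsilon))^{1-\beta}$ |
| $\beta=1$ | $\varepsilon^{-1}\log\log(1/\varepsilon)$ |
| $\beta>1$ | $\varepsilon^{-1}$ |

The middle row separates meshes from unrestricted queries even when all regions must be found with certainty.

**Proposition 4.2.** *Let $\Omega$ be the unit square and $g(R)=\log2R$. There is a set of $O(1/\varepsilon)$ unrestricted points that meets every member of $\mathcal K(g,\varepsilon)$.*

*Proof.* A member with $2^{k-1}\le R(K)<2^k$ has area at least $k\varepsilon$. By Step 1 of Theorem 3.7, it contains one of at most $C2^k/\varepsilon$ test parallelograms, each of area at least $k\varepsilon/2400$ in the original units. A Poisson process of intensity $2400/\varepsilon$ misses each with probability at most $e^{-k}$. Add one point to each missed parallelogram. The expected total is at most $C\varepsilon^{-1}\left(1+\sum_{k\ge1}(2/e)^k\right)$. ∎

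### 4.3. Three Dimensions

Reference [1] suggests extending the search to hexahedral meshes. Consider an octree, in which cubes are repeatedly divided into eight and all vertices are nodes. Let $D(\varepsilon)$ be the least number of unrestricted points that meet every open convex subset of the unit square of area $\varepsilon$.

**Proposition 4.3.** *Suppose that, for all small $a$, an octree with $O(a^{-1}\log(1/a))$ nodes has a node in every open convex subset of the unit cube of volume $a$. Then $D(\varepsilon)=O(1/\varepsilon)$.*

*Proof.* Let $\frac12\log(1/a)+1\le j\le\frac34\log(1/a)$, and put $\varepsilon=4a2^j\le4a^{1/4}$. Divide the cube into $2^j$ horizontal layers. A node strictly between the top and bottom of a layer lies in a refined cube of side $2^{-j}$ in that layer.

An open convex set $K$ of area $\varepsilon$ in the unit square has perimeter at most 4, and hence inradius at least $\varepsilon/4$. Let $K'$ be its half-size copy about the center of a largest inscribed disc. Then $K$ contains the $(\varepsilon/8)$-neighborhood of $K'$.

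The open prism over $K'$ in any layer has volume $a$, so it contains a node. Since $2^{-j}\le\varepsilon/8$, the center of the corresponding refined cube projects into $K$. Each layer thus has at least $D(\varepsilon)$ refined cubes of side $2^{-j}$. Level $j$ has at least $2^jD(\varepsilon)=\varepsilon D(\varepsilon)/(4a)$ of them in total. The centers of all refined cubes are distinct nodes.

The function $D$ is monotone, and dividing the square into quarters gives $D(\varepsilon/4)\ge4D(\varepsilon)$. So if $\varepsilon D(\varepsilon)$ is unbounded, it tends to infinity as $\varepsilon\to0$. Summing over $j$ then contradicts the assumed number of nodes. ∎

## 5. Conclusions

We have determined how far the density guarantee of [1] can be strengthened for convex regions, when the initial mesh is fixed and produces no ties. Redesigning the scoring function reduces the worst-case cost from at least order $a^{-2}$ to order $a^{-1}\log(1/a)$. No use of labels, memory or randomness can reduce the order further. The convergence of $\sum_j1/g(2^j)$ decides which dependence on elongation a single search can achieve.

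These results concern discovery, not the accuracy of mapped boundaries. The optimal scoring function comes from a probabilistic construction, and its constants are too large to suggest a practical gain at small budgets. The lower bound depends on querying every node. In three dimensions, attaining the same order on an octree would give a positive answer to the planar Danzer–Rogers problem.
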